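\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Safe Tubes with Less Feedback Authority than Uncertainty:\\ The Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motion planners that rely on cancelling a matched uncertainty set aside at least as much control authority as its largest value. We ask whether this is necessary. We consider control-affine systems that have a control contraction metric and start on the plan. The uncertainty has known Euclidean bounds on its size and derivatives, and starts at no more than half of its size bound. We show that each plan has a critical rate. For slower uncertainties, a modified $\mathcal{L}_1$-adaptive controller holds a tube of any small radius $\rho$ with a feedback effort that stays \emph{below} the uncertainty bound by an amount of order $\rho$, even if the plan is unstable. For faster time variation and commuting input vector fields, no causal controller saves more than $O(\rho^2)$. At an equilibrium, the critical rate is positive if and only if the linearization is nonsingular. At a hyperbolic equilibrium, it is infinite if and only if the input range of the unstable part contains an invariant subspace of codimension at most one. If the unstable part consists of two or more identical second-order channels, it equals the geometric mean of the two unstable poles.
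\end{abstract}

\section{Introduction}\label{sec:intro}

A planner that is to be safe under uncertainty gives up two resources. It keeps some distance from obstacles, so that the robot has a tube to move in, and it leaves part of the actuator range unused, so that feedback can keep the robot there. If a wind can exert a force of size $\Delta_h$ through the input channel, it seems that the reserve must be at least $\Delta_h$, above all for an unstable robot. Yet a person standing in a strong wind does not resist it with the ankles alone. The person leans, and gravity carries part of the load. Leaning uses clearance, and it has to be redone whenever the wind turns. It is therefore not clear when it can be part of a worst-case safety certificate.

Tube-based model predictive control~\cite{mayne2005} and planning with control contraction metrics (CCMs)~\cite{manchester2017,singh2017} determine both reserves from a feedback law that drives the state toward the plan. Robust CCMs~\cite{zhao2022} optimize the resulting state and input tubes. These designs use only the size of the disturbance. With that information alone, a reserve below $\Delta_h$ is already insufficient for a first-order unstable plant.

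Lakshmanan, Gahlawat and Hovakimyan~\cite{lakshmanan2020} also assume bounds on the derivatives of the uncertainty. They combine a CCM with $\mathcal{L}_1$-adaptive control~\cite{hovakimyan2010} to make the tube radius $\rho$ a design parameter. Their bound on the feedback effort is $\Delta_h$ plus a multiple of $\rho$~\cite[proof of Lemma~A.6]{lakshmanan2020}, so a wider tube is charged more authority. Later $\mathcal{L}_1$ designs with explicit input constraints~\cite{zhao2024,tao2026} likewise reserve the full uncertainty bound plus a positive margin. However, the architecture of~\cite{lakshmanan2020} estimates a rate-limited signal, and it can track more accurately than the obstacles require. This raises the question of whether the spare clearance can be exchanged for authority.

For constant or sinusoidal disturbances on linear plants, such an exchange is known in process control as the difference between perfect and acceptable control~\cite[Chapters~5--6]{skogestad2005},~\cite{hovd2003}. Shifting a steady-state target according to a disturbance estimate is also standard~\cite{pannocchia2003}. These calculations treat one steady state at a time, and do not ask whether a causal controller can pass from one to the next. Invariant-set methods~\cite{bertsekas1972,ghaemi2011} do account for causality, and can be applied numerically to a given plant with given bounds. We are not aware of a structural condition that decides when the reserve can be smaller than the uncertainty.

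In this paper, we give such conditions in the setting of~\cite{lakshmanan2020}, for a robot that starts on its plan while the uncertainty is at most $\Delta_h/2$. We associate a critical rate $\nu^\star\in[0,\infty]$ with each plan. Below it, an $\mathcal{L}_1$-adaptive controller that leans against its own estimate needs a reserve of only $\Delta_h-\kappa\rho$ for small $\rho$, with $\kappa>0$, and this order is optimal. Above it, if the input vector fields commute, no causal controller gains anything to first order in $\rho$. We then determine when $\nu^\star>0$ for an arbitrary plan, and when $\nu^\star=\infty$ for a hyperbolic equilibrium. For generic hyperbolic equilibria, $\nu^\star=\infty$ exactly when there is a single input or there are no more unstable modes than inputs. The finite threshold in the remaining cases is caused by causality alone, so it cannot be found one frequency at a time. Our proof that it is finite uses a function that is concave in prescribed directions, in the spirit of Burkholder's method for martingale inequalities~\cite{burkholder1984}.

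Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} defines the critical rate. Section~\ref{sec:controller} describes the controller, Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:examples} applies them to examples. Proofs are collected in the appendices.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $\norm{\cdot}_\infty$ for the essential supremum of $\norm{\cdot}$ over $t\ge0$, and $\Omega(\rho,y)$ for the closed ball of radius $\rho$ about $y$. The columns of $B$ are $b_1,\dots,b_m$, and $B^\dagger=(B^\top B)^{-1}B^\top$. For a vector field $g$ and a symmetric matrix function $M$, we set $\mathsf{L}_gM=\partial_gM+M\frac{\partial g}{\partial x}+\frac{\partial g}{\partial x}^{\top}M$, where $\partial_g$ is the directional derivative. Convolution on $[0,t]$ is denoted by $*$. Relations between measurable signals hold almost everywhere. A map between signals is \emph{causal} if inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$. Constants in $O(\cdot)$ do not depend on time, on the particular uncertainty, or on the parameters $\rho,\epsilon,\omega,\Gamma$ introduced below.

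\section{Problem Statement}\label{sec:problem}

The plant and the plan $(x^\star,u^\star)$ satisfy
\begin{equation}\label{eq:plant}
\dot x=f(x)+B(x)\bigl(u+h(t,x)\bigr),\qquad \dot x^\star=f(x^\star)+B(x^\star)u^\star,\qquad x(0)=x^\star(0),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and only $h$ is unknown. A constant plan is called an \emph{equilibrium}.

\begin{assumption}\label{as:plant}
The functions $f$ and $B$ are $C^2$, and $u^\star$ is bounded and measurable. There are a compact set $\mathcal X$, on which $B$ has full column rank, and a number $\rho_0>0$ such that $\Omega(\rho_0,x^\star(t))\subset\mathcal X$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:h}
The uncertainty $h$ is $C^1$. For known $\Delta_h,\Delta_{h_t}>0$ and $\Delta_{h_x}\ge0$, and all $t\ge0$ and $x\in\mathcal X$,
\[
\norm{h}\le\Delta_h,\qquad \norm{\partial h/\partial t}\le\Delta_{h_t},\qquad \norm{\partial h/\partial x}\le\Delta_{h_x},\qquad \norm{h(0,x(0))}\le\Delta_h/2 .
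\]
\end{assumption}

\begin{remark}
The first three bounds are those of~\cite{lakshmanan2020}. Some condition like the fourth is unavoidable. For $\dot x=x+u+h$ with $x(0)=0$ and $h\equiv\Delta_h$, every input with $\norm{u}_\infty<\Delta_h$ lets the state diverge.
\end{remark}

We measure the speed of the uncertainty by the two rates
\[
\unu=\frac{\Delta_{h_t}}{\Delta_h},\qquad \onu=\frac{\Delta_{h_t}+\Delta_{h_x}\norm{\dot x^\star}_\infty}{\Delta_h}.
\]
They coincide at an equilibrium, and also when the uncertainty does not depend on the state.

A \emph{causal controller} is any deterministic rule that computes a measurable input from the past of the state and gives a well-posed closed loop. In particular, the map from a state-independent uncertainty $h(t)$ to the resulting input is causal. Our lower bounds use only this property, so they also cover controllers that measure $h$ directly.

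\begin{definition}
For $0<\rho\le\rho_0$, the \emph{required authority} $U(\rho)$ is the infimum of the numbers $U$ for which some causal controller ensures
\[
\norm{x-x^\star}_\infty\le\rho,\qquad \norm{u-u^\star}_\infty\le U
\]
for every $h$ satisfying Assumption~\ref{as:h}.
\end{definition}

The problem is to decide when $U(\rho)$ lies below $\Delta_h$ by an amount proportional to $\rho$.

\section{Preliminaries on Contraction and Leaning}\label{sec:prelim}

The variational dynamics along the plan are
\begin{equation}\label{eq:var}
\dot\xi=A(t)\xi+B_0(t)v,\qquad A=\frac{\partial f}{\partial x}(x^\star)+\sum_{j=1}^m u_j^\star\frac{\partial b_j}{\partial x}(x^\star),\qquad B_0=B(x^\star).
\end{equation}
We use the strong CCM conditions of~\cite[Section~III-A]{manchester2017}, on which~\cite{lakshmanan2020} also builds.

\begin{assumption}\label{as:ccm}
There are a smooth $M(x)\succ0$ and $\lambda>0$ such that, on $\mathcal X$, $\mathsf L_{b_j}M=0$ for all $j$, and $z^\top(\mathsf L_fM+2\lambda M)z\le0$ whenever $B^\top Mz=0$.
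\end{assumption}

The only consequence that we need is the following standard one; see~\cite[Proposition~2]{manchester2017}.

\begin{lemma}\label{lem:gain}
Under Assumptions~\ref{as:plant} and~\ref{as:ccm}, there is $\gamma>0$ such that $K(t)=-\gamma B_0(t)^\top M(x^\star(t))$ makes $A+B_0K$ uniformly exponentially stable. Hence there is $c_K$ such that every solution of $\dot z=(A+B_0K)z+\psi$ satisfies
\[
\norm{z(t)}\le c_K\bigl(\norm{z(t_0)}+\operatorname*{ess\,sup}_{[t_0,t]}\norm{\psi}\bigr),\qquad t\ge t_0\ge0 .
\]
\end{lemma}

Suppose that the uncertainty currently equals $\Delta_h\theta$, with $\norm\theta\le1$. To follow the displaced plan $x^\star+\epsilon\xi$, the controller must supply, to first order, the effort $-\Delta_h\theta+\epsilon v$. This is smaller than $\Delta_h$ if $\theta$ is well inside the unit ball, or if $v$ has a positive component along $\theta$. This motivates the central definition of the paper.

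\begin{definition}\label{def:lean}
For $\nu>0$, let $\mathcal S_\nu$ be the set of $\nu$-Lipschitz signals $\theta:[0,\infty)\to\R^m$ with $\norm\theta_\infty\le1$ and $\norm{\theta(0)}\le1/2$. A \emph{lean of rate $\nu$} is a causal map that assigns to each $\theta\in\mathcal S_\nu$ a solution $(\xi,v)$ of~\eqref{eq:var} with $\xi(0)=0$, such that $\xi$ and $v$ are bounded uniformly in $t$ and $\theta$, and, for some fixed $r<1$,
\begin{equation}\label{eq:lean}
\theta(t)^\top v(t)\ge1\quad\text{whenever}\quad\norm{\theta(t)}\ge r .
\end{equation}
The \emph{critical rate} $\nu^\star$ of the plan is the supremum of the rates of all leans, and $\nu^\star=0$ if there are none.
\end{definition}

By scaling, any positive constant may replace $1$ in~\eqref{eq:lean}. A lean of rate $\nu$ restricts to a lean of every smaller rate. The number $\nu^\star$ depends only on $(A,B_0)$.

\section{$\mathcal L_1$-Adaptive Control with Leaning}\label{sec:controller}

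Fix a lean of rate $\nu>\onu$ and a small amplitude $\epsilon>0$, and set $\tau=\epsilon^2$. The input is $u=u_c+u_a$.

\subsection{$\mathcal L_1$-adaptive control: $u_a(t)$}

The predictor and the adaptation law have the form used in~\cite{lakshmanan2020}:
\begin{align}
\dot{\hat x}&=f(x)+B(x)(u+\hat\sigma)+A_m\tilde x, & \hat x(0)&=x(0),\label{eq:pred}\\
\dot{\hat\sigma}&=\Gamma\Proj\bigl(\hat\sigma,-B(x)^\top P\tilde x\bigr), & \hat\sigma(0)&=0.\label{eq:adapt}
\end{align}
Here $\tilde x=\hat x-x$, and $A_m^\top P+PA_m=-Q$ with $P,Q\succ0$. The projection operator~\cite{pomet1992} is locally Lipschitz, keeps $\norm{\hat\sigma}\le2\Delta_h$, and satisfies $(\hat\sigma-\sigma)^\top(\Proj(\hat\sigma,y)-y)\le0$ whenever $\norm\sigma\le\Delta_h$.

We need to control the derivative of the filtered estimate, so we use the second-order filter $C(s)=\omega^2/(s+\omega)^2$. Its impulse response is $k_\omega(t)=\omega^2te^{-\omega t}$, and we set
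\begin{equation}\label{eq:ua}
\zeta=k_\omega*\hat\sigma,\qquad u_a=-\zeta .
\end{equation}

\subsection{Contraction-based control around a leaning plan: $u_c(t)$}

The lean is driven by a delayed and normalized copy of the estimate,
\begin{equation}\label{eq:theta}
\theta(t)=\frac{\zeta(\max\{t-\tau,2\tau\})}{\Delta_h+\epsilon^{3/2}} .
\end{equation}
With $(\xi,v)$ the response of the lean to $\theta$, define
\begin{equation}\label{eq:uc}
u_c=\begin{cases}u^\star,& t<2\tau,\\ u^\star+\epsilon v+K\,(x-x^\star-\epsilon\xi),& t\ge2\tau.\end{cases}
\end{equation}
The lean is not used before time $2\tau$, so this law is causal. That $\theta\in\mathcal S_\nu$ is shown as part of the analysis.

\subsection{Filter bandwidth and adaptation rate}

Let
\[
D=\max_{x\in\mathcal X}\bigl(\norm{f(x)}+\norm{B(x)}(\norm{u^\star}_\infty+4\Delta_h)\bigr),\qquad D_\sigma=\Delta_{h_t}+\Delta_{h_x}D,
\]
and let $c_e$ be the constant of Lemma~\ref{lem:tilde}. We require
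\begin{equation}\label{eq:cond}
\frac{2D_\sigma}{\omega}+(\Delta_h+D_\sigma)\int_\tau^\infty k_\omega(t)\diff t+\Delta_h\sup_{t\ge\tau}k_\omega(t)\le\frac\tau2,
\qquad \frac{c_e(1+\omega)^2}{\sqrt\Gamma}\le\frac\tau2 .
\end{equation}
For every $\epsilon$, both conditions can be met by choosing first $\omega$ and then $\Gamma$ large.

\section{Performance Analysis}\label{sec:analysis}

Assumptions~\ref{as:plant}, \ref{as:h} and~\ref{as:ccm} are in force throughout this section, and the proofs are in Appendix~\ref{app:main}. We first record that the filtered estimate inherits both the size and the rate of $\sigma(t)=h(t,x(t))$.

\begin{lemma}\label{lem:est}
Suppose that~\eqref{eq:cond} holds, and that $x\in\mathcal X$ and $\norm{u-u^\star}\le3\Delta_h$ on $[0,T]$. Then $\norm{\zeta(t)}\le\sup_{[0,t]}\norm\sigma+\tau$ for $t\in[0,T]$. Moreover, for $t\in[\tau,T]$,
\[
\norm{\zeta(t)-\sigma(t)}\le\tau,\qquad \norm{\dot\zeta(t)}\le\operatorname*{ess\,sup}_{[t-\tau,t]}\norm{\dot\sigma}+\tau .
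\]
\end{lemma}

We say that the \emph{inputs commute} if $\frac{\partial b_i}{\partial x}b_j=\frac{\partial b_j}{\partial x}b_i$ on $\mathcal X$ for all $i,j$. This holds if $m=1$, if $B$ is constant, and for mechanical systems with $x=(q,\dot q)$ whose inputs enter the accelerations through a matrix depending only on $q$.

\begin{theorem}\label{thm:main}
The required authority has the following properties.
\begin{enumerate}
\item[(i)] Suppose that $\onu<\nu^\star$. Take a lean of rate $\nu>\onu$ with $\norm\xi_\infty\le R$ for all $\theta$, and let $0<\kappa<1/R$. For every sufficiently small $\rho$ there is $\epsilon$ such that, under~\eqref{eq:cond}, the controller~\eqref{eq:pred}--\eqref{eq:uc} ensures
\[
\norm{x-x^\star}_\infty\le\rho,\qquad \norm{u-u^\star}_\infty\le\Delta_h-\kappa\rho .
\]
\item[(ii)] There is $c$ such that $U(\rho)\ge\Delta_h-c\rho$ for all $\rho\le\rho_0$.
\item[(iii)] If $\unu>\nu^\star$ and the inputs commute, there is $c$ such that $U(\rho)\ge\Delta_h-c\rho^2$ for all $\rho\le\rho_0$. If $f$ is linear and $B$ is constant, one may take $c=0$.
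\end{enumerate}
\end{theorem}

It remains to determine $\nu^\star$. We call~\eqref{eq:var} \emph{uniformly controllable} if, for each $T>0$, its controllability Gramian on $[s,s+T]$ is positive definite uniformly in $s\ge0$.

\begin{theorem}\label{thm:slow}
We have $\nu^\star>0$ if and only if, for every unit vector $\vartheta\in\R^m$, equation~\eqref{eq:var} has a bounded solution $(\xi,v)$, with any initial state, such that $\vartheta^\top v\ge1$ on $[0,\infty)$. At an equilibrium, this holds if and only if $\det A\ne0$.

Suppose in addition that $m=1$, and that the plan is an equilibrium or~\eqref{eq:var} is uniformly controllable. Then $\nu^\star>0$ implies $\nu^\star=\infty$.
\end{theorem}

Now consider a \emph{hyperbolic} equilibrium, that is, one where $A$ has no eigenvalue on the imaginary axis. Projecting~\eqref{eq:var} along the stable subspace onto the unstable subspace, which we identify with $\R^k$, gives the \emph{unstable part} $(A_u,B_u)$. Let $\mathcal W$ be the largest $A_u$-invariant subspace contained in the range of $B_u$, and define
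\[
d=\rank B_u-\dim\mathcal W .
\]

\begin{theorem}\label{thm:fast}
At a hyperbolic equilibrium, $\nu^\star=\infty$ if $d\le1$, and $0<\nu^\star<\infty$ if $d\ge2$.
\end{theorem}

Generically $B_u$ has full rank and, if $k>m$, its complexified range contains no eigenvector of $A_u$. Then $d=0$ for $k\le m$ and $d=m$ for $k>m$. Thus a generic hyperbolic equilibrium has a finite critical rate exactly when $k>m\ge2$. For one such family we obtain the exact value.

\begin{theorem}\label{thm:exact}
Suppose that the unstable part of a hyperbolic equilibrium is, in suitable state coordinates,
\[
\ddot q-a_1\dot q+a_0q=v,\qquad q\in\R^m,\quad m\ge2,
\]
with scalars $a_0,a_1>0$. Then $\nu^\star=\sqrt{a_0}$.
\end{theorem}

\subsection*{Discussion}

The role of the number of inputs has a simple explanation. A scalar uncertainty can reverse only by passing through zero. This frees the actuator for a while, and the controller uses that time to reverse its lean. A vector uncertainty can turn while staying at full strength. The controller must then reposition all unstable modes with inputs that satisfy~\eqref{eq:lean}, and Theorem~\ref{thm:fast} states when it can do so at every speed.

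The finite threshold at a hyperbolic equilibrium disappears if $\theta$ is known in advance. In that case take $v=\theta$ for $t\ge T=1/(4\nu)$, together with the bounded solution
\[
\xi_u(t)=-\int_t^\infty e^{A_u(t-s)}B_u\theta(s)\diff s ,
\]
and use $[0,T]$ to steer the unstable part from $0$ to $\xi_u(T)$. After scaling, this meets every requirement of Definition~\ref{def:lean} except causality, with $r=3/4$ and for any $\nu$.

The nonlinearity of the lean is also essential. Let a linear plant have a real eigenvalue $0<a\le\unu$ with left eigenvector $p$, and put $\vartheta=B^\top p/\norm{B^\top p}$. Apply $h=\Delta'e^{a(t-t_1)}\vartheta$ on $[0,t_1]$, where $\Delta'<\Delta_h$. Under any stabilizing linear time-invariant controller, the values at $t_1$ of $x-x^\star$ and $u-u^\star+h$ converge as $t_1\to\infty$ to vectors $e,w$ with $ae=Ae+Bw$. Multiplying by $p^\top$ gives $\vartheta^\top w=0$. Since $\Delta'$ is arbitrary, such a controller needs authority at least $\Delta_h$, even when $\nu^\star=\infty$.

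The saving has a price. Condition~\eqref{eq:cond} asks for an estimate that is accurate to order $\rho^2$, and therefore for a high bandwidth. We make no claim about delay margins or measurement noise.

\section{Illustrative Examples}\label{sec:examples}

\subsection{One and Two Copies of a Planar System}

The motion planning example of~\cite{lakshmanan2020,singh2017} is
\[
f(x)=\begin{bmatrix}-x_1+2x_2\\-0.25x_2^3-3x_1+4x_2\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\-2\end{bmatrix},
\]
and it has a constant CCM. At the goal $x^\star=0$, its linearization is controllable, with eigenvalues $1$ and $2$. Theorem~\ref{thm:slow} gives $\nu^\star=\infty$. So for every rate bound, an actuator weaker than the uncertainty holds arbitrarily thin tubes around this equilibrium, although both modes are unstable.

Now take two uncoupled copies, with Euclidean bounds on the pair of inputs and on the pair of uncertainties. In controllable canonical coordinates, the linearization is $\ddot q-3\dot q+2q=v$ with $q\in\R^2$, so $\nu^\star=\sqrt2$. The saving $\Delta_h-U(\rho)$ is of exact order $\rho$ if $\Delta_{h_t}<\sqrt2\,\Delta_h$, and at most $O(\rho^2)$ if $\Delta_{h_t}>\sqrt2\,\Delta_h$. The shape of the bounds matters here, since with a separate bound on each channel the two problems would decouple.

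\subsection{Hovering and Balancing}

For a hovering point mass $\ddot q=u+h$, the matrix $A$ is singular. Hence $\nu^\star=0$, and no tube of any width reduces the required authority.

For the linearized spherical inverted pendulum $\ddot q=a^2q+u+h$, with $q\in\R^2$ and $a>0$, we have $d=0$. An explicit lean is $v=\pi-\dot\pi/a$, where $\pi$ is the cut-off direction of $\theta$ defined in~\eqref{eq:pi}. It gives $\dot q+aq=-\pi/a$, so that $\norm q\le1/a^2$ and $\norm{\dot q}\le2/a$. Moreover $\theta^\top v=\norm\theta$ whenever $\norm\theta\ge3/4$. Scaling by $1/r$ with $r$ close to $1$, we see that Theorem~\ref{thm:main}(i) holds with any $\kappa<a^2/\sqrt{1+4a^2}$, whatever the rate bound.

Finally, consider a linearized, rotationally symmetric double inverted pendulum driven at its base. Suppose that its dynamics in each vertical plane are controllable, with poles $\pm a$ and $\pm a'$, where $a,a'>0$. Then $\nu^\star=\infty$ for the planar pendulum, and $\nu^\star=\sqrt{aa'}$ for the spatial one.

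\section{Conclusion and Future Work}

We have shown that, under the stated assumptions, the clearance of a thin tube can be exchanged for feedback authority when the uncertainty is slower than a critical rate. For commuting inputs, no first-order exchange is possible under faster time variation. We characterized positivity of this rate for arbitrary plans, and its finiteness at hyperbolic equilibria. Three questions remain open: the converse for noncommuting inputs, the range $\unu\le\nu^\star\le\onu$, and a formula for $\nu^\star$ for a general pair with $d\ge2$.

\appendix
\section{Technical Results}\label{app:tech}

Fix a Lipschitz function $\beta:[0,1]\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[5/8,1]$. For $\theta\in\mathcal S_\nu$, set
\begin{equation}\label{eq:pi}
\pi(t)=\beta(\norm{\theta(t)})\,\theta(t)/\norm{\theta(t)},
\end{equation}
with $\pi=0$ where $\theta=0$. Then $\pi(0)=0$, and $\pi$ is Lipschitz uniformly over $\mathcal S_\nu$.

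\begin{proof}[Proof of Lemma~\ref{lem:gain}]
The form $z^\top(\mathsf L_fM+\lambda M)z$ is negative on the compact set where $x\in\mathcal X$, $\norm z=1$ and $B^\top Mz=0$. By compactness, there is $\gamma$ with $\mathsf L_fM+\lambda M-2\gamma MBB^\top M\preceq0$ on $\mathcal X$. Along $\dot z=(A+B_0K)z$ we obtain
\[
\frac{\diff}{\diff t}z^\top M(x^\star)z=z^\top\Bigl(\mathsf L_fM+\sum_ju_j^\star\,\mathsf L_{b_j}M-2\gamma MBB^\top M\Bigr)z\le-\lambda z^\top Mz .
\]
This is uniform exponential stability. The stated bound follows by variation of constants.
\end{proof}

The next lemma follows the argument of~\cite[Lemma~A.7]{lakshmanan2020}, with one more derivative.

\begin{lemma}\label{lem:tilde}
Let $\tilde\sigma=\hat\sigma-\sigma$. There is a constant $c_e$, independent of $\omega$, $\Gamma$, $T$, $u$ and $h$, with the following property. If $x\in\mathcal X$ and $\norm{u-u^\star}\le3\Delta_h$ on $[0,T]$, then $k_\omega*\tilde\sigma$ and its derivative are bounded by $c_e(1+\omega)^2/\sqrt\Gamma$ on $[0,T]$.
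\end{lemma}

\begin{proof}
On $[0,T]$ we have $\norm{\dot x}\le D$, $\norm{\dot\sigma}\le D_\sigma$ and $\norm{\tilde\sigma}\le3\Delta_h$. Also $\dot{\tilde x}=A_m\tilde x+B(x)\tilde\sigma$ with $\tilde x(0)=0$. For $V=\tilde x^\top P\tilde x+\norm{\tilde\sigma}^2/\Gamma$, the projection inequality gives
\[
\dot V\le-\tilde x^\top Q\tilde x+6\Delta_hD_\sigma/\Gamma\le-aV+O(1/\Gamma)
\]
with $a>0$ depending only on $P$ and $Q$. Since $V(0)=O(1/\Gamma)$, it follows that $\tilde x=O(\Gamma^{-1/2})$.

Write $\tilde\sigma=\dot y_1-y_2$, where $y_1=B^\dagger(x)\tilde x$ and $y_2=(\frac{\diff}{\diff t}B^\dagger(x)+B^\dagger(x)A_m)\tilde x$. Both signals are $O(\Gamma^{-1/2})$. As $y_1(0)=0$ and $k_\omega(0)=0$,
\[
k_\omega*\tilde\sigma=\dot k_\omega*y_1-k_\omega*y_2,\qquad
\frac{\diff}{\diff t}(k_\omega*\tilde\sigma)=\omega^2y_1+\ddot k_\omega*y_1-\dot k_\omega*y_2 .
\]
The integrals of $k_\omega$, $|\dot k_\omega|$ and $|\ddot k_\omega|$ are $1$, $O(\omega)$ and $O(\omega^2)$, which proves the claim.
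\end{proof}

\begin{lemma}\label{lem:single}
Let $m=1$. Suppose that~\eqref{eq:var} is uniformly controllable and has a bounded solution $(\bar\xi,\bar v)$ with $\bar v\ge1$, or that $A$ and $B_0$ are constant and $\det A\ne0$. Then, for every $\nu$, there is a causal, uniformly bounded assignment of solutions $\theta\mapsto(\xi,v)$ on $\mathcal S_\nu$ such that $\xi(0)=0$, and $\theta v\ge2/3$ whenever $|\theta|\ge2/3$.
\end{lemma}

\begin{proof}
The second case reduces to the first: restrict to the controllable subspace and take $(\bar\xi,\bar v)=(-A^{-1}B_0,1)$.

Let $T=1/(24\nu)$. For $s\ge0$, let $(\xi_s,v_s)$ be the solution on $[s,\infty)$ that starts from $\xi_s(s)=0$, reaches $\bar\xi(s+T)$ at time $s+T$ with minimum energy, and then coincides with $(\bar\xi,\bar v)$. These solutions are uniformly bounded. The superposition
\[
(\xi,v)(t)=\int_0^t\dot\pi(s)\,(\xi_s,v_s)(t)\diff s
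\]
is causal and solves~\eqref{eq:var} with $\xi(0)=0$. For $t\ge T$, the part of the integral over $[0,t-T]$ equals $\pi(t-T)(\bar\xi,\bar v)(t)$, so the superposition is uniformly bounded. If $|\theta(t)|\ge2/3$, then $t\ge T$ and $|\theta|\ge5/8$ on $[t-T,t]$. Thus $\pi\equiv\sgn\theta(t)$ there, and $v(t)=\bar v(t)\sgn\theta(t)$.
\end{proof}

For the rest of this appendix, the plan is a hyperbolic equilibrium with $d\ge2$. The stable part has bounded responses to bounded inputs, so it imposes no restriction on a lean and we discard it. The pair $(A_u,B_u)$ is controllable by Lemma~\ref{lem:gain}. Put
\[
F=-A_u^\top,\qquad \mathcal Z=\ker B_u^\top,\qquad \mathcal V=\mathcal W^\perp,\qquad N=\dim\mathcal V .
\]
The matrix $F$ is Hurwitz. By duality, $\mathcal V$ is the smallest $F$-invariant subspace containing $\mathcal Z$, and $\mathcal Z$ has codimension $d$ in $\mathcal V$. For small $\delta>0$, the matrix $F$ is a polynomial in $e^{\delta F}$. The Cayley--Hamilton theorem therefore gives
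\begin{equation}\label{eq:span}
\sum_{i\in I}e^{i\delta F}\mathcal Z=\mathcal V\qquad\text{for every set $I$ of $N$ consecutive integers.}
\end{equation}
The set $\mathcal B=\bigcup_{t\in\R}e^{tF}\mathcal Z$ is a smooth image of $\R\times\mathcal Z$. Because $d\ge2$, it has measure zero in $\mathcal V$.

For $p\notin\mathcal Z$, let $\vartheta(p)=B_u^\top p/\norm{B_u^\top p}$. An \emph{arc} is a curve $p(t)=e^{tF}p$, $0\le t\le T$, that avoids $\mathcal Z$, with $T>0$. Its \emph{turning rate} is the maximum of $\norm{\frac{\diff}{\diff t}\vartheta(p(t))}$. Turning rates are uniformly bounded over all arcs in a given compact subset of $\mathcal V\setminus\mathcal Z$.

\begin{lemma}\label{lem:H}
A lean of rate $\nu$ determines a function $H:\mathcal V\setminus\mathcal Z\to\R$ such that
\begin{enumerate}
\item[(a)] $H$ is positively homogeneous of degree one and bounded on unit vectors;
\item[(b)] $H$ is concave on each affine space $p+\mathcal Z$;
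\item[(c)] $H(p(T))<H(p(0))$ for every arc of turning rate at most $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\vartheta$, let $\mathcal R(\vartheta)$ be the set of states $\xi(t)\in\R^k$ produced by the lean, over all $\theta\in\mathcal S_\nu$ and $t\ge0$ with $\theta(t)=\vartheta$. These sets are nonempty and uniformly bounded. Define
\[
H(p)=\inf\{-p^\top\xi:\ \xi\in\mathcal R(\vartheta(p))\}.
\]
Property (a) is immediate. On $p+\mathcal Z$ the direction $\vartheta$ is constant, so $H$ is an infimum of a fixed family of linear functions. This gives (b).

For (c), take any $\theta$ and $t_0$ with $\theta(t_0)=\vartheta(p(0))$. Redefine $\theta(t_0+t)=\vartheta(p(\min\{t,T\}))$ for $t\ge0$. The new signal is in $\mathcal S_\nu$, and by causality $\xi(t_0)$ is unchanged. For $0\le t\le T$, inequality~\eqref{eq:lean} gives
\[
\frac{\diff}{\diff t}\,p(t)^\top\xi(t_0+t)=(B_u^\top p(t))^\top v(t_0+t)\ge\norm{B_u^\top p(t)} .
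\]
Hence $H(p(T))\le-p(0)^\top\xi(t_0)-\int_0^T\norm{B_u^\top p(t)}\diff t$. The integral is positive and does not depend on $\theta$ or $t_0$, so taking the infimum proves (c).
\end{proof}

\begin{lemma}\label{lem:pos}
For every finite set $\mathcal F\subset\mathcal V\setminus\mathcal Z$ there is $\nu_0$ such that the function $H$ of any lean of rate $\nu\ge\nu_0$ is nonnegative on $\mathcal F$.
\end{lemma}

\begin{proof}
The pair $(B_u^\top,F)$ is observable. By compactness, there is $c>0$ such that every $p\ne0$ satisfies $\norm{B_u^\top e^{tF}p}>c\norm{e^{tF}p}$ for some $t\in[0,1]$. Decrease $c$ until the compact set
\[
\mathcal K=\{p\in\mathcal V:\ \norm p=1,\ \norm{B_u^\top p}\ge c\}
\]
contains the normalized points of $\mathcal F$. Choose $T\ge1$ with $\norm{e^{tF}}\le1/4$ for $t\ge T$.

Fix $p\in\mathcal K$. Take $\delta$ so small that~\eqref{eq:span} holds, $N\delta<1$, and $e^{tF}p\notin\mathcal Z$ on $[0,N\delta]$. For $z=(z_1,\dots,z_N)\in\mathcal Z^N$ and $\varsigma\in\{-1,1\}^N$, consider
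\[
p_\varsigma(t)=e^{tF}\Bigl(p+\sum_{1\le i\le N,\ i\delta\le t}\varsigma_ie^{-i\delta F}z_i\Bigr).
\]
This curve follows the flow of $F$ and jumps by $\varsigma_iz_i$ at time $i\delta$. For small $z$, all $2^N$ curves avoid $\mathcal Z$ on $[0,N\delta]$, and the vector in parentheses has norm less than $2$. By~\eqref{eq:span}, each map $z\mapsto p_\varsigma(N\delta)$ is affine and onto $\mathcal V$. We can therefore choose a small $z$ for which none of these points lies in the null set $\mathcal B$. Then every $p_\varsigma$ avoids $\mathcal Z$ at all times. Stop each one at a time $t_\varsigma\in[T,T+1]$ at which $\norm{B_u^\top p_\varsigma}>c\norm{p_\varsigma}$. At that time $\norm{p_\varsigma}<1/2$.

With $\delta$, $z$ and the stopping times held fixed, the two strict inequalities persist for starting points near $p$, and the stopped curves stay in a compact subset of $\mathcal V\setminus\mathcal Z$. Cover $\mathcal K$ by finitely many such neighborhoods, and let $\nu_0$ bound the turning rates of all the arcs involved. This number does not depend on any lean.

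Now take a lean of rate $\nu\ge\nu_0$, and suppose that $\mu=\inf_{\mathcal K}H<0$. By (a), $\mu$ is finite. Given $p\in\mathcal K$, choose the signs $\varsigma_i$ one after another so that $H$ does not increase at any jump, which is possible by (b). By (c), $H$ does not increase along the arcs either. The endpoint has the form $\varrho p'$ with $p'\in\mathcal K$ and $0<\varrho<1/2$, so $H(p)\ge\varrho H(p')\ge\mu/2$. Thus $\mu\ge\mu/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cycle}
There are $\delta>0$ and $p_0,\dots,p_N\in\mathcal V\setminus\mathcal B$ such that $p_N=2p_0$ and $p_{j+1}-e^{\delta F}p_j\in\mathcal Z$ for $0\le j<N$.
\end{lemma}

\begin{proof}
Fix $\delta$ as in~\eqref{eq:span}, and let $\mathcal P$ be the vector space of sequences in $\mathcal V$ that satisfy the stated linear relations. By~\eqref{eq:span}, the coordinate $p_0$ maps $\mathcal P$ onto $\mathcal V$. The shift
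\[
(p_0,\dots,p_N)\mapsto(p_1,\dots,p_N,2p_1)
\]
maps $\mathcal P$ injectively into itself, so it is a bijection. Hence every coordinate $p_j$ maps $\mathcal P$ onto $\mathcal V$. Since $\mathcal B$ is null, almost every element of $\mathcal P$ has all its coordinates outside $\mathcal B$.
\end{proof}

\section{Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $\zeta=k_\omega*\sigma+k_\omega*\tilde\sigma$. By Lemma~\ref{lem:tilde} and~\eqref{eq:cond}, the second term and its derivative are bounded by $\tau/2$. The kernel $k_\omega$ is a probability density with mean $2/\omega$, and $\norm{\dot\sigma}\le D_\sigma$. This gives the first claim and, for $t\ge\tau$,
\[
\norm{(k_\omega*\sigma)(t)-\sigma(t)}\le2D_\sigma/\omega+\Delta_h\int_\tau^\infty k_\omega\le\tau/2 .
\]
Finally, $\frac{\diff}{\diff t}(k_\omega*\sigma)=k_\omega\sigma(0)+k_\omega*\dot\sigma$. For $t\ge\tau$, its norm is at most
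\[
\operatorname*{ess\,sup}_{[t-\tau,t]}\norm{\dot\sigma}+D_\sigma\int_\tau^\infty k_\omega+\Delta_hk_\omega(t),
\]
and the last two terms sum to at most $\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $e=x-x^\star$ and $w=u-u^\star+\sigma$. While $\norm e\le\rho_0$ and $\norm w\le4\Delta_h$, Taylor's theorem gives
\begin{equation}\label{eq:err}
\dot e=Ae+B_0w+\sum_jw_j\frac{\partial b_j}{\partial x}(x^\star)\,e+O(\norm e^2).
\end{equation}

\emph{(i)} Let $\epsilon$ be small. We always have $\norm\zeta\le2\Delta_h$. On $[0,2\tau]$ it follows that $e=O(\tau)$ and $\norm\sigma\le\Delta_h/2+O(\tau)$. Lemma~\ref{lem:est} then gives $\norm\zeta\le\Delta_h/2+O(\tau)$ on this interval. Since $\tau=\epsilon^2$, the constant value of~\eqref{eq:theta} on $[0,3\tau]$ has norm at most $1/2$.

We show by induction on $j\ge2$ that the solution exists on $[0,j\tau]$ with $\norm e<2R\epsilon$, and that $\theta$ on $[0,(j+1)\tau]$ is the restriction of a signal in $\mathcal S_\nu$. The case $j=2$ has just been established. If the claim holds for $j$, then causality determines $(\xi,v)$ on $[0,(j+1)\tau]$, and the closed loop on $[j\tau,(j+1)\tau]$ is an ordinary differential equation.

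As long as $t\le(j+1)\tau$ and $\norm e\le2R\epsilon$, we have $\norm{u-u^\star}\le2\Delta_h+O(\epsilon)\le3\Delta_h$. So Lemma~\ref{lem:est} applies, and $w=O(\epsilon)$ for $t\ge\tau$. By~\eqref{eq:err}, the signal $z=e-\epsilon\xi$ satisfies, for $t\ge2\tau$,
\[
\dot z=(A+B_0K)z+B_0(\sigma-\zeta)+O(\epsilon^2),\qquad z(2\tau)=O(\epsilon^2).
\]
Since $\norm{\sigma-\zeta}\le\epsilon^2$, Lemma~\ref{lem:gain} with $t_0=2\tau$ yields
\begin{equation}\label{eq:z}
z=O(\epsilon^2),\qquad \norm e\le R\epsilon+O(\epsilon^2)<2R\epsilon,
\end{equation}
with constants independent of $j$. The solution therefore extends to $(j+1)\tau$.

On $[\tau,(j+1)\tau]$, equation~\eqref{eq:err} gives $\dot e=O(\epsilon)$, and hence $\norm{\dot\sigma}\le\onu\Delta_h+O(\epsilon)$. By Lemma~\ref{lem:est}, on $[2\tau,(j+1)\tau]$ we have
\[
\norm\zeta\le\Delta_h+\epsilon^2,\qquad \norm{\dot\zeta}\le\onu\Delta_h+O(\epsilon)\le\nu\Delta_h .
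\]
Thus $\theta$ is $\nu$-Lipschitz and bounded by $1$ on $[0,(j+2)\tau]$. This completes the induction.

For $t\ge2\tau$ we have $\zeta=\Delta_h\theta+O(\epsilon^{3/2})$, and so $u-u^\star=-\Delta_h\theta+\epsilon v+O(\epsilon^{3/2})$. If $\norm\theta<r$, the norm of this vector is at most $r\Delta_h+O(\epsilon)$. Otherwise~\eqref{eq:lean} gives
\[
\norm{\Delta_h\theta-\epsilon v}^2\le\Delta_h^2-2\Delta_h\epsilon+O(\epsilon^2).
\]
In both cases, and also for $t<2\tau$, we obtain $\norm{u-u^\star}\le\Delta_h-\epsilon+O(\epsilon^{3/2})$ for small $\epsilon$. Take $\epsilon=\kappa'\rho$ with $\kappa<\kappa'<1/R$. Together with~\eqref{eq:z}, this proves (i).

For the other two parts, suppose that a causal controller holds the tube of radius $\rho$ with $\norm{u-u^\star}_\infty\le\Delta_h-\eta$, where $0<\eta\le\Delta_h$. Then $\norm w\le2\Delta_h$.

\emph{(ii)} Choose a state-independent $h$ that is eventually equal to $\Delta_h\vartheta$, with $\norm\vartheta=1$. By~\eqref{eq:err}, we eventually have
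\[
\frac{\diff}{\diff t}\,\vartheta^\top B_0^\dagger e=\vartheta^\top w+O(\rho)\ge\eta-O(\rho).
\]
The function being differentiated is bounded, so $\eta=O(\rho)$.

\emph{(iii)} We extract a lean from the controller. Given $\theta\in\mathcal S_{\unu}$, apply the uncertainty
\[
h(t)=\frac{\Delta_h}{\delta}\int_{t-\delta}^t\theta(\max\{s,0\})\diff s,\qquad \delta=\frac{\eta}{4\Delta_{h_t}} .
\]
It satisfies Assumption~\ref{as:h}, depends causally on $\theta$, and obeys $\norm{h-\Delta_h\theta}\le\eta/4$. Whenever $\norm\theta\ge1-\eta/(4\Delta_h)$,
\begin{equation}\label{eq:w}
\theta^\top w\ge\norm\theta\bigl(\Delta_h\norm\theta-\eta/4-\Delta_h+\eta\bigr)\ge3\eta/8 .
\end{equation}

We remove the bilinear term in~\eqref{eq:err} by a quadratic change of variables, as in approximate linearization~\cite{krener1984}. With $\Pi=B_0B_0^\dagger$, define
\[
\mathcal D(a,a')=\sum_j(B_0^\dagger a)_j\frac{\partial b_j}{\partial x}(x^\star)a',\qquad
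\mathcal Q(a,a')=\mathcal D(a,a')+\mathcal D(a',a)-\mathcal D(a,\Pi a').
\]
Because the inputs commute, $\mathcal D(a,\Pi a')=\mathcal D(a',\Pi a)$. Hence $\mathcal Q$ is symmetric, and $\mathcal Q(B_0w,e)=\mathcal D(B_0w,e)$, which is the bilinear term in~\eqref{eq:err}. The coefficients of $\mathcal Q$ and their time derivatives are bounded. Therefore $y=e-\frac12\mathcal Q(e,e)$ satisfies
\[
\dot y=Ay+B_0w+\psi,\qquad y(0)=0,\qquad \psi=O(\rho^2).
\]
Let $\dot z=(A+B_0K)z+\psi$ with $z(0)=0$. By Lemma~\ref{lem:gain}, $\norm{Kz}\le c'\rho^2$, with $c'$ independent of the controller. The pair $(\xi,v)=(y-z,\,w-Kz)$ solves~\eqref{eq:var} from $\xi(0)=0$, is uniformly bounded, and depends causally on $\theta$. If $3\eta/8>c'\rho^2$, then by~\eqref{eq:w} a multiple of it is a lean of rate $\unu>\nu^\star$, which is impossible. Thus $\eta\le8c'\rho^2/3$. For linear $f$ and constant $B$, we have $\psi=0$ and may take $c'=0$.
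\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Suppose that a lean of rate $\nu$ exists. Its response to $\theta(t)=\min\{\nu t,1\}\vartheta$ is a bounded solution with $\vartheta^\top v\ge1$ for $t\ge1/\nu$. Replace $v$ by $\vartheta$ on $[0,1/\nu]$ and solve~\eqref{eq:var} backward from time $1/\nu$. This gives the required solution.

Conversely, suppose that the condition holds. Since $v$ is bounded, the solution belonging to $\vartheta$ satisfies $\vartheta'^\top v\ge1/2$ for all unit $\vartheta'$ near $\vartheta$. Choose finitely many solutions $(\xi_i,v_i)$ whose neighborhoods cover the unit sphere, and a subordinate smooth partition of unity $\varphi_i$. Put $\phi_i(t)=\beta(\norm{\theta})\varphi_i(\theta/\norm{\theta})$, with value $0$ where $\theta=0$, and define
\[
\dot z=(A+B_0K)z+\sum_i\dot\phi_i\xi_i,\quad z(0)=0,\qquad
\xi=\sum_i\phi_i\xi_i-z,\qquad v=\sum_i\phi_iv_i-Kz .
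\]
This is a causal, uniformly bounded solution of~\eqref{eq:var} with $\xi(0)=0$. By Lemma~\ref{lem:gain}, $\norm{Kz}\le c\nu$ with $c$ independent of $\nu$. Hence $\theta^\top v\ge3/8-c\nu$ whenever $\norm\theta\ge3/4$, and we obtain a lean for small $\nu$.

At an equilibrium with $\det A\ne0$, the constant solutions $(-A^{-1}B_0\vartheta,\vartheta)$ verify the condition. If instead $p^\top A=0$ with $p\ne0$, then $B_0^\top p\ne0$, because $A+B_0K$ is Hurwitz. For $\vartheta=B_0^\top p/\norm{B_0^\top p}$, any solution with $\vartheta^\top v\ge1$ has $p^\top\dot\xi\ge\norm{B_0^\top p}$ and is unbounded.

The statement for $m=1$ now follows from Lemma~\ref{lem:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Theorem~\ref{thm:slow} gives $\nu^\star>0$. As in Appendix~\ref{app:tech}, it suffices to consider the unstable part.

\emph{The case $d\le1$.} Fix any $\nu>0$. The subspace $\mathcal N=\{v:B_uv\in\mathcal W\}$ has codimension $d$ in $\R^m$. Let $\theta_1$ be the orthogonal projection of $\theta$ onto $\mathcal N$.

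Define a linear map $G$ on $\mathcal N$ as follows. On $\ker B_u$ it is the identity. On a complement of $\ker B_u$ in $\mathcal N$, which $B_u$ maps isomorphically onto $\mathcal W$, it is the corresponding conjugate of $A_u|_{\mathcal W}$. Then $B_uG=A_uB_u$ on $\mathcal N$, and all eigenvalues of $G$ have positive real part. For any Lipschitz curve $y$ in $\mathcal N$, the pair $(B_uy,\ \dot y-Gy)$ solves the unstable part.

Choose $S\succ0$ on $\mathcal N$ with $GS+SG^\top\succ0$, and let $g(a)=Sa/\sqrt{a^\top Sa}$ for $a\in\mathcal N\setminus\{0\}$. This is the gradient of a norm, so $a^\top\frac{\partial g}{\partial a}=0$. Moreover, there are $c_1,c_2>0$ with
\[
a^\top Gg(a)\ge c_1\norm a,\qquad 0<a^\top g(a)\le c_2\norm a .
\]
For $\varepsilon>0$, use the logarithmic cutoff $\chi(s)=\min\{1,\max\{0,1+\varepsilon\log(3s)\}\}$. It vanishes near $0$, equals $1$ for $s\ge1/3$, and satisfies $0\le s\chi'(s)\le\varepsilon$. Set
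\[
y=-\beta(\norm\theta)\,\chi(\norm{\theta_1})\,g(\theta_1),\qquad v_1=\dot y-Gy,
\]
with $y=0$ where $\theta_1=0$. Here $y$ is a Lipschitz function of $\theta$, and $y(0)=0$. Whenever $\norm\theta\ge3/4$, the factor $\beta$ is locally constant and the derivative of $g$ contributes nothing to $\theta^\top v_1=\theta_1^\top v_1$. Therefore
\begin{equation}\label{eq:v1}
\theta^\top v_1\ge c_1\chi(\norm{\theta_1})\norm{\theta_1}-c_2\nu\varepsilon .
\end{equation}
If $d=0$, then $\theta_1=\theta$, and a small $\varepsilon$ gives a lean.

If $d=1$, let $\ell$ be a unit normal to $\mathcal N$, and let $\theta_2=\ell^\top\theta$. Apply Lemma~\ref{lem:single} to the pair $(A_u,B_u\ell)$ and the scalar signal $\theta_2$. It gives a causal input $v_2$ with uniformly bounded state and $|v_2|\le R_2$, such that $\theta_2v_2\ge2/3$ whenever $|\theta_2|\ge2/3$. Put
\[
v=\Lambda v_1+\ell v_2,\qquad \Lambda=\frac{3(R_2+1)}{c_1},\qquad \varepsilon=\frac{1}{3\Lambda c_2\nu}.
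\]
Suppose that $\norm\theta\ge3/4$. If $\norm{\theta_1}\ge1/3$, then~\eqref{eq:v1} gives $\theta^\top v\ge(R_2+1)-1/3-R_2=2/3$. Otherwise $\theta_2^2>9/16-1/9>4/9$, and $\theta^\top v\ge2/3-1/3$. So $3v$ defines a lean of rate $\nu$.

\emph{The case $d\ge2$.} Take $\delta$ and $p_0,\dots,p_N$ from Lemma~\ref{lem:cycle}. For $0\le j<N$, write $p_j'=e^{\delta F}p_j$ and $z_j=p_{j+1}-p_j'\in\mathcal Z$. Choose $\Lambda>0$ with $(1+1/\Lambda)^N=2$, and let $\nu_0$ be given by Lemma~\ref{lem:pos} for the set
\[
\mathcal F=\{p_j'-\Lambda z_j:\ 0\le j<N\}\subset\mathcal V\setminus\mathcal Z .
\]
Since $p_j\notin\mathcal B$, the flow from $p_j$ to $p_j'$ is an arc. Let $\nu\ge\nu_0$ bound the turning rates of these $N$ arcs, and suppose that a lean of rate $\nu$ exists. We have
\[
p_j'=\frac{\Lambda}{\Lambda+1}\,p_{j+1}+\frac1{\Lambda+1}\,(p_j'-\Lambda z_j),
\]
and all three points lie in $p_j'+\mathcal Z$. Lemmas~\ref{lem:H} and~\ref{lem:pos} thus give
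\[
H(p_j)>H(p_j')\ge\frac{\Lambda}{\Lambda+1}H(p_{j+1}).
\]
Chaining these inequalities yields $H(p_0)>\frac12H(p_N)=\frac12H(2p_0)=H(p_0)$, a contradiction. Hence $\nu^\star\le\nu<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Every rate $\nu<\sqrt{a_0}$ is attained.} Choose $3/4\le r_0<r<1$ with $\mu=\nu/r_0<\sqrt{a_0}$, and put $T=(r-r_0)/\nu$. For $\alpha>0$, define
\[
\dot q=\alpha(\pi-q),\quad q(0)=0,\qquad v=\ddot q-a_1\dot q+a_0q .
\]
Then $\dot q(0)=0$, and $q,\dot q,v$ are causal and uniformly bounded. Suppose that $\norm{\theta(t)}\ge r$. Then $t\ge T$, and on $[t-T,t]$ the signal $\pi$ has unit length and is $\mu$-Lipschitz. Thus $1-\pi(t)^\top\pi(t-s)\le\mu^2s^2/2$ for $0\le s\le T$. Extending $\pi$ by zero to negative times, we find
\[
E:=1-\pi(t)^\top q(t)=\int_0^\infty\alpha e^{-\alpha s}\bigl(1-\pi(t)^\top\pi(t-s)\bigr)\diff s\le\frac{\mu^2}{\alpha^2}+2e^{-\alpha T}.
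\]
At time $t$ we have $\pi^\top\dot\pi=0$, so $\pi^\top\dot q=\alpha E$ and $\pi^\top\ddot q=-\alpha^2E$. Consequently
\[
\pi^\top v\ge a_0-(\alpha^2+a_1\alpha+a_0)\Bigl(\frac{\mu^2}{\alpha^2}+2e^{-\alpha T}\Bigr).
\]
The right side tends to $a_0-\mu^2>0$ as $\alpha\to\infty$. Since $\theta=\norm\theta\pi$, a large $\alpha$ gives a lean.

\emph{The rate $\nu=\sqrt{a_0}$ is not attained.} Suppose that a lean of this rate exists. Fix a plane in $\R^m$, let $J$ be a quarter turn in it, and bring $\theta$ to its unit circle. On each subsequent time interval of length $\delta$, let $\dot\theta=\pm\nu J\theta$. Choose the sign at the start of the interval so that $\dot\theta^\top q\le0$ at that instant. By causality, this rule defines a signal in $\mathcal S_\nu$.

Consider the bounded function
\[
Y=\theta^\top(\dot q-a_1q)-\dot\theta^\top q .
\]
By the choice of signs, $Y$ does not decrease at the switching times. Between them $\ddot\theta=-a_0\theta$, and so
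\[
\dot Y=\theta^\top v-a_1\dot\theta^\top q .
\]
The derivative of $\dot\theta^\top q$ between switches is bounded by a constant $c$ that depends only on the lean. Hence $\dot\theta^\top q\le c\delta$, and $\dot Y\ge1-a_1c\delta\ge1/2$ for small $\delta$. This contradicts the boundedness of $Y$.
\end{proof}

\end{document}
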